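# When Does Noise Make Logical Data Easy to Learn From? A Smoothed Parameterized Dichotomy for Concept Learning in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a description logic (DL) concept of size $k$ to labeled examples is W[2]-hard in $k$, already for $\mathcal{EL}$ and correct labels. The hard instances rely on precise control over the *facts* in each example. We ask what remains of the hardness when those facts are noisy. Examples come from an arbitrary distribution over finite interpretations, with no bound on degree. Before labeling, concept facts, and role facts between linked elements, are independently inserted and deleted at unknown rates that are slightly randomized for each symbol. In this smoothed model, every $\mathcal{ALC}$ concept without quantifier alternation is properly learnable in **fixed-parameter tractable** time, the parameters being $k$, accuracy, confidence, and the amount of smoothing. The learner tolerates random label noise of any rate below $1/2$ and a parameter-dependent fraction of adversarial outliers. Alternating quantifiers, in contrast, can correct the noise: every operator fragment that permits them remains **W[1]-hard** to learn by concepts with $O(k)$ symbols. Unless W[1] has randomized FPT algorithms, exactly 16 of the 32 operator fragments of $\mathcal{ALC}$, including $\mathcal{EL}$, are therefore properly learnable in this sense.

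## 1 INTRODUCTION

Concept learning asks for a short logical description that separates positive from negative individuals in a knowledge base. *Bounded fitting* searches for a smallest such description with a SAT solver. It generalizes from few examples, and it has been developed for $\mathcal{EL}$ [ten Cate et al., 2023], for $\mathcal{ALC}$ [Funk et al., 2025], and for more expressive DLs [Funk et al., 2026]. Its cost lies in the search, which ranges over $|\Sigma|^{\Theta(k)}$ concepts for a large signature $\Sigma$ and a size bound $k$.

Polynomial-time proper learning is impossible under standard assumptions even for path-shaped queries [ten Cate et al., 2024]. The natural relaxation is *fixed-parameter tractable* (FPT) learning, in which $k$ may affect the constant in the running time but not the exponent [ten Cate et al., 2024, Brand et al., 2023]. Lu et al. [2026] took this route to ask when DL concepts can be learned from noisy data. They gave a MAX-SAT learner with agnostic guarantees, but proved that the underlying problem $\mathrm{ApxFit}(k,t)$, fitting with at most $t$ outliers, is W[2]-hard in $k$ even for $t=0$.

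That analysis treats the labels as unreliable and the facts as exact. Knowledge bases also contain missing and spurious facts, and it is not clear that hard instances survive such errors. Smoothed analysis [Spielman and Teng, 2004] makes the question precise. For Boolean attributes, perturbing the biases of a product distribution makes decision trees and DNF formulas learnable [Kalai and Teng, 2008, Kalai et al., 2009]. Chandrasekaran and Klivans [2025] learn juntas under Markov random fields of logarithmic degree with perturbed external fields. Kalai and Teng [2008] also proposed, as an open direction, to take an *arbitrary* distribution and flip its bits at random rates. We study the relational version of their proposal.

Relational data raise two difficulties that Boolean attributes do not. First, a concept of size $k$ can depend on arbitrarily many facts. The data can store a bit redundantly, and the concept may be able to recover it despite the noise. Second, all facts of one symbol share the same two error rates. The relevant statistics are then polynomials of unbounded degree in the rates, so degree-based anti-concentration does not apply. We show that quantifier alternation decides whether these difficulties can be overcome.

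**Contributions.**

1. **Problem formulation.** We define smoothed concept learning for arbitrary distributions over interpretations. Labels refer to the perturbed examples and may be corrupted afterwards (Section 3).
2. **Intractability with alternation.** If a fragment can alternate quantifiers, smoothed learning by concepts with $O(k)$ symbols is W[1]-hard. With random label noise and unrestricted hypotheses, it is at least as hard as learning sparse noisy parities (Section 4.1).
3. **Tractability without alternation.** Our main result is a proper, noise-tolerant smoothed FPT learner for all alternation-free concepts, with no restriction on the base distribution or the degree of the data (Sections 4.2 and 5). To our knowledge, no such guarantee was known for $\mathcal{EL}$.
4. **A limit on outliers.** In any fragment with a quantifier, tolerating a fraction of outliers that is independent of the parameters is W[1]-hard, again for hypotheses with $O(k)$ symbols (Section 4.1).

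## 2 PRELIMINARIES

### 2.1 DESCRIPTION LOGICS

A signature $\Sigma=\Sigma_C\cup\Sigma_R$ is a finite set of concept names and role names, jointly called *symbols*. The $\mathcal{ALC}$ concepts are

$$C,D ::= \top\mid\bot\mid A\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists r.C\mid\forall r.C,$$

with the usual semantics. As in Lu et al. [2026], the *size* $\|C\|$ counts occurrences of symbols, $\top$, and $\bot$. We omit double negations, so there are $(|\Sigma|+2)^{O(k)}$ concepts of size at most $k$. For $O\subseteq\{\sqcap,\sqcup,\neg,\exists,\forall\}$, the fragment $L(O)$ uses only the operators in $O$.

A concept is *alternation-free* if, in its negation normal form, no $\exists$ lies in the scope of a $\forall$ and no $\forall$ lies in the scope of an $\exists$. An operator set is *alternating* if it contains at least two of $\exists,\forall,\neg$. If $O$ is not alternating, all $L(O)$-concepts are alternation-free. This covers $\mathcal{EL}=L(\{\sqcap,\exists\})$, its extension by $\sqcup$, and $\mathcal{FL}_0=L(\{\sqcap,\forall\})$.

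An *example* is a pair $(\mathcal I,a)$ of a finite interpretation and an element $a\in\Delta^{\mathcal I}$. A concept $C$ has value $1$ on the example if $a\in C^{\mathcal I}$, and value $0$ otherwise.

### 2.2 PARAMETERIZED COMPLEXITY

We call a learning task *W[1]-hard* if an FPT learner for it yields bounded-error randomized FPT algorithms for all of W[1]. Our lower bounds start from the following result.

**Theorem 2.1** (Bhattacharyya et al., 2021). *For every constant $\gamma\ge1$, the following promise problem is W[1]-hard in $\kappa$. Given a matrix $H$ and a vector $z$ over $\mathbb F_2$, decide whether $z$ is a sum of at most $\kappa$ columns of $H$, or is not a sum of at most $\gamma\kappa$ columns.*

## 3 THE SMOOTHED LEARNING PROBLEM

The *links* of $\mathcal I$ are the pairs in $\Lambda=\bigcup_r r^{\mathcal I}$, and $(\Delta^{\mathcal I},\Lambda,a)$ is the *frame* of the example. The *sites* of a concept name are the domain elements. The sites of a role name are the links. Noise acts on sites only, so it never connects unrelated elements. Additional links can be admitted through an auxiliary role.

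**Definition 3.1** (Perturbation). A *rate vector* $\theta$ assigns numbers $\theta_{X,0},\theta_{X,1}\in[0,1]$ to each symbol $X$. The perturbation of $(\mathcal I,a)$ makes $X$ true at a site with probability $\theta_{X,1}$ if it was true there in $\mathcal I$, and with probability $\theta_{X,0}$ otherwise. These choices are independent over all symbols and sites. A distribution over rate vectors is *$\sigma$-smooth* if its coordinates are independent and each has density at most $1/\sigma$.

For instance, every insertion rate $\theta_{X,0}$ and deletion rate $1-\theta_{X,1}$ may be uniform in $[0,\sigma]$, for an arbitrarily small constant $\sigma$. On examples with one element and no links, this is the proposal of Kalai and Teng [2008].

**Definition 3.2** (Smoothed sample). Fix a *base distribution* $\mathcal D$ over examples with at most $n$ elements, a target $C^*$ with $\|C^*\|\le k$, and a $\sigma$-smooth distribution of rates.

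1. A rate vector $\theta$ is drawn once. Let $\mathcal D_\theta$ be the distribution of a perturbed example from $\mathcal D$.
2. Then $m$ independent examples from $\mathcal D_\theta$ are labeled by $C^*$.
3. Each label is flipped independently with probability $\eta<1/2$. We write $\lambda=1-2\eta$.
4. An adversary who sees all of this changes at most $t$ labels.

The *error* of a hypothesis $C$ is $\mathrm{err}(C)=\Pr_{\mathcal D_\theta}[C\ne C^*]$.

The learner receives the labeled perturbed examples, together with $\Sigma,n,k,\sigma$, an accuracy $\epsilon$, and a confidence $\delta$. We take $\sigma,\epsilon,\delta$ to be reciprocals of integers. The learner is not given $\mathcal D$, $\theta$, the base examples, or their links.

A *smoothed FPT learner* achieves error at most $\epsilon$ with probability at least $1-\delta$, using $f(k,\sigma,\epsilon,\delta)\cdot\mathrm{poly}(|\Sigma|,n,1/\lambda)$ time and examples. Here $f$ is computable, the polynomial is fixed, and the probability includes the draw of $\theta$. We take $t=0$ unless outliers are mentioned. The learner is *proper* if it returns a concept of size at most $k$ from the target class.

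## 4 SMOOTHED PARAMETERIZED COMPLEXITY

### 4.1 INTRACTABILITY WITH ALTERNATION

**Theorem 4.1.** *Let $O$ be alternating, and fix $\sigma=\epsilon=\delta=1/10$.*

*(i) Smoothed learning of $L(O)$ by $\mathcal{ALC}$ concepts with $O(k)$ distinct symbols is W[1]-hard, even for $\eta=0$.*

*(ii) Suppose $L(O)$ has a smoothed FPT learner for a fixed noise rate $\eta$ that may output arbitrary circuits. Then parities of at most $\kappa$ out of $N$ variables can be learned to error $1/5$, under every distribution and with label noise $\eta$, in time $f(\kappa)\,\mathrm{poly}(N)$.*

For $\eta>0$, known algorithms for the task in (ii) take time $N^{\Omega(\kappa)}$ even under the uniform distribution; see Valiant [2015].

*Proof sketch (full proof in Appendix A).* A Boolean vector is encoded as a two-state automaton in which role $r_i$ adds the $i$-th bit to the state. A path concept then computes a sparse parity. We replicate each transition at the leaves of a tree and replace $\exists r_i$ by $\forall s.\exists s.\forall s.\exists r_i$. The three new quantifiers compute an approximate majority, in the manner of Ajtai [1983], and undo the perturbation. □

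**Example 4.2.** Let all insertion and deletion rates lie in $[0.01,0.1]$. Suppose the root has many $s$-successors, and a bit is stored by putting all or none of them in $A$. After perturbation, $\exists s.A$ is almost always true in both cases, so the bit is lost. Now store the bit at the leaves of an $s$-tree with branching $2^\ell$ at the root and $\ell$ below it. The concept $\exists s.\forall s.A$ recovers it with error $2^{-\Omega(\ell)}$.

Outliers can take over the error correction from the quantifiers.

**Theorem 4.3.** *Let $O$ contain $\exists$ or $\forall$, and fix $\nu\in(0,1)$ and $\epsilon=\delta=1/10$. Smoothed learning of $L(O)$ by concepts with $O(k)$ distinct symbols is W[1]-hard if $t=\lfloor\nu m\rfloor$ outliers must be tolerated for all $k$ and $\sigma$.*

The proof is in Appendix A. It also shows that, without perturbation, learning these fragments by such concepts is W[1]-hard at constant accuracy with correct labels. Treating $\epsilon$ as a parameter thus does not by itself give tractability.

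### 4.2 TRACTABILITY WITHOUT ALTERNATION

**Theorem 4.4** (Main theorem). *Let $\mathcal C$ be the class of all alternation-free concepts, or $L(O)$ for a non-alternating $O$. There are a computable function $f=f(k,\sigma,\epsilon,\delta)$ and a randomized algorithm with the following property. For every base distribution, every $\sigma$-smooth distribution of rates, and every target in $\mathcal C$ of size at most $k$, if*

$$m\ge f\,|\Sigma|^3/\lambda^2\qquad\text{and}\qquad t\le\lambda^2m/f,$$

*then with probability at least $1-\delta$ the algorithm returns $\hat C\in\mathcal C$ with $\|\hat C\|\le k$ and $\mathrm{err}(\hat C)\le\epsilon$. It runs in time $f\cdot\mathrm{poly}(m,n,|\Sigma|)$.*

*If $\mathcal C=L(O)$ and $\neg\notin O$, one can take $f=(2/\epsilon)^{g(k,\sigma,\delta)}$ with $g$ computable.*

The sample bound does not depend on the size of the examples. For $\eta=0$, the proof also shows that $\hat C$ misclassifies at most $t+\epsilon m$ training examples. The algorithm therefore solves these instances of $\mathrm{ApxFit}(k,t)$ up to an additive $\epsilon m$.

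**Corollary 4.5.** *The first part of Theorem 4.4 also holds for*

*(i) all of $\mathcal{ALC}$, if the maximum out-degree of the links is an additional parameter;*

*(ii) Boolean combinations of existential first-order formulas over $\Sigma$ in one free variable, and the subclasses of conjunctive queries and their unions. Here size is formula length, and the running time is multiplied by the cost of evaluating one such formula on one example.*

### 4.3 SUMMARY

Table 1 gives the resulting classification.

**Table 1:** Proper smoothed learning of the 32 fragments $L(O)$.

| Operator set | Fragments | Complexity | Reference |
|---|---|---|---|
| at most one of $\exists,\forall,\neg$ | 16 | FPT | Thm. 4.4 |
| at least two of $\exists,\forall,\neg$ | 16 | W[1]-hard | Thm. 4.1 |

## 5 LEARNING BY SYMBOL SELECTION

The algorithm builds a short list of small subsignatures and runs approximate fitting on each. Ranking symbols by their correlation with the label would fail, because the base distribution can make every symbol correlated with it. We instead score a symbol by what it adds to the symbols scored before it.

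### 5.1 TESTS

Assume for now that links are visible; Appendix B.5 removes this assumption. Write $x_X$ for the vector of truth values of $X$ at its sites in a perturbed example, and $x_S=(x_X)_{X\in S}$.

A *test* over $S\subseteq\Sigma$ is a pair $(D,q)$. Here $D\in\mathcal C$ has size at most $k$ and uses symbols from $S$ and *placeholders* $Y_0,\dots,Y_{k-1}$, each declared a concept name or a role name. The vector $q\in\{1/2,1/3\}^k$ gives each placeholder a density.

Let $X\in\Sigma\setminus S$ be of the same kind as $Y_0$. The learner draws extensions $\xi_0,\dots,\xi_{k-1}$, where $\xi_i$ contains each site of $Y_i$ independently with probability $q_i$, and computes

$$\phi_X=D(x_S;\,x_X,\xi_1,\dots,\xi_{k-1})-D(x_S;\,\xi_0,\xi_1,\dots,\xi_{k-1})\in\{-1,0,1\}.\tag{1}$$

The arguments after the semicolon interpret the placeholders. Fresh coins are used for every set $S$, test, symbol $X$, and example.

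### 5.2 THE SWEEP

Let $y,\phi_1,\dots,\phi_s$ lie in an inner product space, with $\|\phi_j\|\le1$. The *sweep* of $y$ is the sequence

$$c_j=\Big\langle y-\sum_{i<j}c_i\phi_i,\ \phi_j\Big\rangle,\qquad j=1,\dots,s.\tag{2}$$

It is linear in $y$ and satisfies $\sum_jc_j^2\le\|y\|^2$ (Lemma C.5). Few coefficients can therefore be large, however the features are correlated.

Fix an order on $\Sigma$. Let $W$ contain the first $k$ concept names and the first $k$ role names, or all names of a kind that has fewer. The width $M$ is set in Appendix B and depends only on $k,\sigma,\epsilon,\delta$.

**Algorithm 1** Sweep-and-Fit

1. Set $\mathcal S_0=\{\emptyset\}$, and encode the labels as $y\in\{-1,1\}^m$.
2. For $i=0,\dots,k-1$, every $S\in\mathcal S_i$ with $|S|<k$, and every test over $S$:
   - compute the features (1) and the sweep (2), in the fixed order, with sample averages as inner products;
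   - add $S\cup\{X\}$ to $\mathcal S_{i+1}$ for the $M$ symbols $X$ with the largest absolute coefficients.
3. Consider all concepts in $\mathcal C$ of size at most $k$ over $S\cup W$, for $S\in\bigcup_i\mathcal S_i$. Return one that misclassifies the fewest examples.

### 5.3 GENERALIZATION GUARANTEE

*Proof sketch of Theorem 4.4 (full proof in Appendix B).* Suppose that a subset $S$ of the target's symbols has been found. On a fixed frame, the target is a function of a few narrow DNF formulas in the remaining facts. Such a function is either nearly constant under noise, or is measurably affected by a single symbol at suitable densities (Lemma C.4).

If the first case is typical, the missing symbols can be replaced by symbols from $W$. Otherwise some missing symbol $X$ is informative on average. Consider hypothetical rates with $\theta_{Y,0}=\theta_{Y,1}$ for each missing symbol $Y$. These rates erase the base data of those symbols. The earlier terms of the sweep then contribute nothing to $c_X$, which becomes twice a conditional variance and is large.

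The actual rates can be far from the hypothetical ones. However, narrow DNFs have decision trees whose depth has exponential tails. This bounds all the derivatives of $c_X$ that we need, independently of $n$ and $|\Sigma|$ (Lemma C.1). A function with such bounds that is large somewhere is rarely tiny (Lemma C.2). Hence $X$ is selected with high probability. □

### 5.4 DISCUSSION

**Origins of the tools.** The features (1) resemble estimators of first-order sensitivity indices [Sobol', 2001], and the comparison with a synthetic symbol recalls knockoff variables [Barber and Candès, 2015]. The sweep is one pass of coordinate descent for least squares. Lemma C.2 is a version of the known propagation of smallness for analytic functions [Vessella, 1999, Apraiz and Escauriaza, 2013], proved here to obtain computable constants. Lemma C.3 uses the sunflower method [Erdős and Rado, 1960], which also underlies DNF sparsification [Gopalan et al., 2013]. Deriving hardness against juntas from sparse linear systems follows Bhattacharyya et al. [2016].

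**Scope.** The target labels the *perturbed* example, as is usual in smoothed learning. Labels that refer to the unperturbed example lead to the hard instances of Theorem 4.3. The function $f$ is very large, so Theorem 4.4 is a complexity classification and makes no claim about practical running times.

## 6 CONCLUSION AND FUTURE WORK

Generic noise in the facts makes alternation-free concepts FPT-learnable under every base distribution. Fragments with alternation can decode redundant data, and proper learning of them stays W[1]-hard.

Three questions remain. The first is whether the parameter dependence can be made singly exponential for $\mathcal{EL}$. The second is which background ontologies preserve tractability, since recursive axioms may provide another way to correct errors. The third is whether Theorem 4.1(i) extends to hypotheses with arbitrarily many symbols.

## References

M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic*, 24(1), 1983.

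J. Apraiz and L. Escauriaza. Null-control and measurable sets. *ESAIM Control Optim. Calc. Var.*, 19(1), 2013.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43(5), 2015.

A. Bhattacharyya, A. Gadekar, S. Ghoshal, and R. Saket. On the hardness of learning sparse parities. In *Proc. ESA'16*, 2016.

A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi, and D. Marx. Parameterized intractability of Even Set and Shortest Vector Problem. *J. ACM*, 68(3), 2021. arXiv:1909.01986.

C. Brand, R. Ganian, and K. Simonov. A parameterized theory of PAC learning. In *Proc. AAAI'23*, 2023.

G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.

M. Funk, J. C. Jung, and T. Voellmer. SAT-based bounded fitting for the description logic $\mathcal{ALC}$. In *Proc. ISWC'25*, 2025.

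M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.

P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Comput. Complex.*, 22(2), 2013.

A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *Proc. FOCS'09*, 2009.

C. Lu, Y. Zhao, and R. A. Schmidt. When can we learn from noisy logical data? Parameterized complexity of approximate concept fitting in description logics. In *Proc. UAI'26*, PMLR 337:3979–3998, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

I. M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. *Math. Comput. Simul.*, 55, 2001.

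D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3), 2004.

B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proc. IJCAI'23*, 2023.

B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Inf. Process. Lett.*, 183, 2024. arXiv:2208.10255.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.*, 11(6), 1999.

## A PROOFS OF THEOREMS 4.1 AND 4.3

**Construction.** Fix $\kappa$ and an integer $\ell\ge1$. Given $u\in\{0,1\}^N$, put $u_0=0$ and build a base example over the roles $s,r_0,\dots,r_N$.

- There are *states* $(j,b)$ for $0\le j\le\kappa$ and $b\in\{0,1\}$. The root is $(0,0)$.
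- Each state with $j<\kappa$ is the root of its own $s$-tree of depth three, with branching $2^\ell,2^\ell,\ell$ from the top down.
- Each leaf below $(j,b)$ has $s$-edges to both states of layer $j+1$. For every $i$, it has an $r_i$-edge to $(j+1,b\oplus u_i)$.
- State $(\kappa,1)$ has $2^\ell$ new $s$-successors. State $(\kappa,0)$ has no outgoing links.

The frame does not depend on $u$, and the extension of $r_i$ depends only on $u_i$. There are $n=O(\kappa\ell4^\ell)$ elements. All insertion and deletion rates are drawn uniformly from $[0,1/10]$.

For $i_1,\dots,i_\kappa\in\{0,\dots,N\}$, define

$$C_\kappa=\exists s.\top,\qquad C_{j-1}=\forall s.\exists s.\forall s.\exists r_{i_j}.C_j.$$

The target $C_0$ has size $k=4\kappa+2$. Either quantifier can be expressed by the other one and negation at no cost in size. Thus $C_0$ is available in every alternating fragment.

**Error correction.** Call $(j,b)$ *correct* if, after perturbation, it satisfies $C_j$ exactly when $b\oplus u_{i_{j+1}}\oplus\dots\oplus u_{i_\kappa}=1$. Layer $\kappa$ is correct except with probability at most $10^{-2^\ell}$.

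Condition on the perturbation from layer $j$ onward, and suppose that layer $j$ is correct. The leaves below a state of layer $j-1$ satisfy $\exists r_{i_j}.C_j$ independently.

- If the state should be true, each leaf does so with probability at least $0.9$. A bottom $\forall$ then holds with probability at least $0.9^\ell$. A middle $\exists$ fails with probability at most $\exp(-0.9\cdot1.8^\ell)$, and the top $\forall$ fails with at most $2^\ell$ times that probability.
- If the state should be false, each leaf does so with probability at most $0.1$. Allowing for deleted $s$-edges, a bottom $\forall$ holds with probability at most $0.2^\ell$, and a middle $\exists$ with probability at most $0.4^\ell$. The top $\forall$ holds with probability at most $(0.1+0.4^\ell)^{2^\ell}\le2^{-2^\ell}$.

Hence $C_0$ computes $u_{i_1}\oplus\dots\oplus u_{i_\kappa}$ except with probability at most

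$$\pi_\ell=(2\kappa+1)\,2^\ell\exp(-1.8^\ell/2).$$

Suppose the learner uses $m\le F\cdot(Nn)^c$ examples, where $F$ depends only on $\kappa$. Take $\ell=\lceil\log_2(FN\kappa)\rceil+\ell_0$. Then $m=2^{O(\ell)}$, so $m\pi_\ell\le1/100$ for a large enough constant $\ell_0$. The construction takes FPT time.

**Proof of Theorem 4.1(ii).** Pad the parity to $\kappa$ indices using index $0$. Draw the rates once, encode and perturb each given vector, and keep its label. The result is within total variation distance $1/100$ of a smoothed sample for $C_0$. With probability at least $0.89$, the learner returns a hypothesis of error at most $0.1$. Applying it to a perturbed encoding of a new vector is a randomized predictor for the parity with error at most $0.11$. □

**Proof of Theorem 4.1(i).** The learner's outputs use at most $\gamma\kappa$ symbols, for some constant $\gamma$. Take an instance $(H,z,\kappa)$ of Theorem 2.1 for this $\gamma$. Generate each example from $u=\rho^{\mathsf T}H$ with label $\rho^{\mathsf T}z$, for a fresh uniform vector $\rho$.

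In a yes-instance, the label is a parity of at most $\kappa$ coordinates of $u$. As above, with probability at least $0.89$ the output predicts it with error at most $0.11$.

In a no-instance, $z$ is outside the span of any $\gamma\kappa$ columns. The label is therefore uniform and independent of any $\gamma\kappa$ coordinates of $u$. Every concept with at most $\gamma\kappa$ symbols has error exactly $1/2$.

We reject if the learner exceeds its time or symbol bound. Otherwise a constant number of fresh examples distinguishes the two cases. □

**Proof of Theorem 4.3.** Use only the states. Join all pairs from consecutive layers by $s$-edges, and give $(j,b)$ an $r_i$-edge to $(j+1,b\oplus u_i)$. Let a concept name $A$ hold only at $(\kappa,1)$. For a quantifier $Q\in O$, the target $Qr_{i_1}\cdots Qr_{i_\kappa}.A$ computes the parity on the base example.

On this frame, the target's value depends on at most $4\kappa+2$ facts. Let all insertion and deletion rates be uniform in $[0,\sigma]$, where $\sigma\le\nu/(100(4\kappa+2))$. The parity then differs from the target's value on the perturbed example with probability at most $\nu/100$. By Markov's inequality, the parity labels contain more than $\nu m$ outliers with probability at most $1/100$. The preceding reduction now applies. If perturbation is omitted, it applies with no outliers. □

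## B PROOF OF THEOREM 4.4

A function $\{0,1\}^V\to[-1,1]$ is *$w$-flat* if it is determined by the values of at most $w$ DNF formulas, each with at most $w$ literals per term. Fixing variables preserves flatness. A product distribution is *$\alpha$-balanced* if all its marginals lie in $[\alpha,1-\alpha]$. The lemmas used below are proved in Appendix C, independently of this appendix.

### B.1 FLATNESS AND CONSTANTS

On a fixed frame, an alternation-free concept of size at most $k$ is a $k$-flat function of the facts. To see this, first consider a concept of size $s$ built from literals, $\top,\bot,\sqcap,\sqcup,\exists$. By induction, its value at any element is a DNF of width at most $s$: conjunction adds widths, and $\exists r$ adds one role fact to each term. An alternation-free concept is a Boolean combination of at most $k$ concepts of this form.

Let $R$ be the set of symbols of $C^*$, and put

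$$w=2k,\qquad\alpha=\frac{\sigma\delta}{96k},\qquad\mu=\frac{\sigma\delta}{16k2^k},\qquad\epsilon_1=\frac{\epsilon}{12},\qquad K=w^3\alpha^{-w-1}.$$

Let $B$ be given by Lemma C.2 for $(5K,\mu)$, and $\beta$ by Lemma C.4 for $(w,k,\alpha,\epsilon_1)$. Set

$$v=\frac{\epsilon_1\beta}{k2^k},\qquad\tau=v^{B^{2k}},\qquad M=\lceil3/\tau^2\rceil.$$

The symbols of $R\cup W$ have at most $6k$ rates. All of them lie in $I=[\alpha,1-\alpha]$, except with probability at most $12k\alpha/\sigma=\delta/8$.

For $S\subseteq R$, a *context* $\omega$ consists of a frame and a value of $x_S$. Let $F_\omega$ be the target in that context, viewed as a function of $x_{R\setminus S}$. Call $\omega$ *settled* if there is a constant from which $F_\omega$ differs with probability at most $\epsilon_1$ under every $\alpha$-balanced distribution. Call $S$ *complete* if a random context is unsettled with probability at most $\epsilon_1$. Completeness depends only on the rates of $S$, and $R$ itself is complete.

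### B.2 AN INCOMPLETE SET HAS A DETECTABLE SYMBOL

For a given test, let $c_X(\theta)$ denote the sweep coefficients of the correct label $y^\circ=2C^*-1$, with inner products taken as expectations over the example and the coins.

**Proposition B.1.** *Except with probability $\delta/4$ over $\theta$, all rates of $R\cup W$ lie in $I$, and every incomplete $S\subseteq R$ has a test and a symbol $X\in R\setminus S$ with $|c_X(\theta)|\ge\tau$.*

*Proof.* Fix $S$, and condition on all rates except those of $R\setminus S$. Suppose $S$ is incomplete.

*Step 1: Choice of the test.* Apply Lemma C.4 to each unsettled context, with one block of variables per symbol of $R\setminus S$. There are at most $k2^k$ choices of a block and densities. Thus some $X\in R\setminus S$ and some densities $q_Y\in\{1/2,1/3\}$, for $Y\in R\setminus S$, satisfy

$$\mathbb E_\omega\operatorname{Var}_q\big(\mathbb E_q[F_\omega\mid x_X]\big)\ge v.\tag{3}$$

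Obtain $D$ from $C^*$ by renaming $X$ to $Y_0$ and the other symbols of $R\setminus S$ to distinct other placeholders. Give the placeholders the corresponding densities. This choice does not depend on the rates of $R\setminus S$.

Write

$$c_X=e-\mathbb E[h\phi_X],\qquad e=\mathbb E[y^\circ\phi_X],\qquad h=\sum_{Z<X}c_Z\phi_Z.$$

*Step 2: A point at which the coefficient is large.* Suppose $\theta_{X,0}=\theta_{X,1}=q_X$. Given everything else, $x_X$ and the extension $\xi_0$ drawn for $\phi_X$ are then independent and identically distributed. Exchanging them negates $\phi_X$. It leaves $h$ unchanged, since no other feature reads either of them. Hence

$$c_X=e\qquad\text{whenever }\theta_{X,0}=\theta_{X,1}=q_X.\tag{4}$$

Let $\theta^*$ set both rates of every $Y\in R\setminus S$ to $q_Y$, and put $G_\omega=\mathbb E_q[F_\omega\mid x_X]$. At $\theta^*$, given $\omega$ and $x_X$, the target and the first term of (1) are independent with common mean $G_\omega$. Given $\omega$, the second term is independent of the target and has mean $\mathbb E_qG_\omega$. Also $\mathbb E\phi_X=0$. Therefore

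$$c_X(\theta^*)=2\,\mathbb E[C^*\phi_X]=2\,\mathbb E_\omega\operatorname{Var}_q(G_\omega)\ge v.$$

*Step 3: Derivative bounds.* Keep all rates of $R\setminus S$ in $I$, and vary one of them, $p=\theta_{Y,b}$. The probability space is finite, so we may differentiate under expectations.

Condition on the base example, the coins, and all perturbed extensions except $x_Y$. Then $y^\circ\phi_X$ is a $w$-flat function of $x_Y$, and $p$ is the marginal of a fixed set of its variables. Lemma C.1 gives

$$|e^{(j)}(p)|\le j!\,K^j\qquad(j\ge0).\tag{5}$$

Now let $Y=X$. Let $\bar y_p$ and $\bar\phi_p$ be the conditional expectations of $y^\circ$ and $\phi_X$ under the same conditioning. The distribution of the conditioned data does not depend on $p$, and each $\phi_Z$ with $Z\ne X$ is a function of those data. The coefficients preceding $X$ are consequently the same for $y^\circ$ and $\bar y_p$.

By Lemma C.5(i), $h=P\bar y_p$ for a linear operator $P$ of norm at most $2$ that does not depend on $p$. Thus $c_X=e-\langle P\bar y_p,\bar\phi_p\rangle$. Lemma C.1 bounds the $j$-th derivatives of $\bar y_p$ and $\bar\phi_p$ pointwise by $j!K^j$. Leibniz's rule yields, for $j\ge1$,

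$$|c_X^{(j)}(p)|\le\big(1+2(j+1)\big)\,j!\,K^j\le j!\,(5K)^j.\tag{6}$$

For $j=0$, Lemma C.5(i) gives $|c_X|\le1$.

*Step 4: Moving to the actual rates.* Starting from $\theta^*$, replace the at most $2k$ rates of $R\setminus S$ by their random values one at a time, with the two rates of $X$ last. Before those last two steps, (4) and (5) apply. During them, (6) applies. In every step, $c_X$ is therefore a function of the current rate that satisfies the hypothesis of Lemma C.2 with constant $5K$, provided the earlier replacements lie in $I$.

Suppose $|c_X|\ge v^{B^i}$ after $i$ steps. The next rate is independent of the previous ones and has density at most $1/\sigma$. The probability that it lies in $I$ and makes $|c_X|<v^{B^{i+1}}$ is thus at most $\mu/\sigma$.

A union bound over the steps and the sets $S$ gives $2k2^k\mu/\sigma=\delta/8$. Adding the probability that a rate of $R\cup W$ falls outside $I$ completes the proof. □

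### B.3 THE SEARCH REACHES A COMPLETE SET

Fix $\theta$ as in Proposition B.1. For each incomplete $S\subseteq R$, fix the test and symbol it provides. We regard the coins of these at most $2^k$ tests as drawn in advance.

Random label noise multiplies the population coefficient vector $c$ by $\lambda$. Before outliers are introduced, Hoeffding's inequality shows that all sample inner products of these tests are within $\lambda\tau/(32|\Sigma|)$ of their expectations, except with probability $\delta/8$, once

$$m\ge c_0\,\frac{|\Sigma|^2\big(k+\log(2|\Sigma|/\delta)\big)}{\lambda^2\tau^2}$$

for an absolute constant $c_0$. By Lemma C.5(ii), the sample coefficients are then within Euclidean distance $\lambda\tau/8$ of $\lambda c$.

Outliers change the label vector by at most $2\sqrt{t/m}$ in the sample norm. By Lemma C.5(i), they change the coefficient vector by no more than that. If $t\le\lambda^2\tau^2m/256$, the computed vector $\hat c$ therefore satisfies $\|\hat c-\lambda c\|\le\lambda\tau/4$.

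It follows that $|\hat c_X|\ge3\lambda\tau/4$ and $\|\hat c\|\le5\lambda/4$. Fewer than $3/\tau^2$ coefficients can be as large as $|\hat c_X|$, so $X$ is selected whenever $S$ is processed. Starting from $\emptyset$, the algorithm reaches a complete subset of $R$ within $k$ rounds.

### B.4 FITTING OVER A COMPLETE SET

Let $S\subseteq R$ be complete. For each kind of symbol, $W\setminus S$ has at least as many members as $R\setminus S$. Obtain $C'\in\mathcal C$ from $C^*$ by renaming $R\setminus S$ injectively into $W\setminus S$, preserving kinds. Then $C'$ is a candidate in line 3.

Condition on the base example and on $x_S$. The values of $C^*$ and $C'$ are both obtained by applying $F_\omega$ to an $\alpha$-balanced input. If $\omega$ is settled, each differs from the same constant with probability at most $\epsilon_1$. Hence $\mathrm{err}(C')\le3\epsilon_1=\epsilon/4$.

A concept $C$ disagrees with a randomly corrupted label with probability $\eta+\lambda\,\mathrm{err}(C)$. For $m\ge c_0(k\log(|\Sigma|+2)+\log(2/\delta))/(\lambda\epsilon)^2$, the sample frequencies of all concepts of size at most $k$ are within $\lambda\epsilon/8$ of these probabilities, except with probability $\delta/8$. Outliers change each frequency by at most $t/m\le\lambda\epsilon/8$. The minimizer therefore satisfies

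$$\mathrm{err}(\hat C)\le\mathrm{err}(C')+\epsilon/2\le\epsilon.$$

For $\eta=0$, the concept $C'$, and hence also $\hat C$, misclassifies at most $t+\epsilon m$ examples.

### B.5 HIDDEN LINKS AND RUNNING TIME

Links are needed only to draw extensions of role placeholders. Put $\rho=(2/\sigma)\ln(8mn^2/\delta)$.

Suppose $|\Sigma_R|\ge\rho$. Every rate has expectation at least $\sigma/2$. Over the rates and the perturbation, a given link therefore carries no role with probability at most $e^{-\sigma|\Sigma_R|/2}$. Except with probability $\delta/8$, the union of the observed roles equals the link set in every example, and the learner uses this union.

Suppose instead $|\Sigma_R|<\rho$. Let $\mathcal S_0$ contain every set of at most $k$ role names, and use only tests whose placeholders are concept names. The argument above applies starting from $R\cap\Sigma_R$, because all missing symbols are then concept names. The number of starting sets is at most $(\rho+1)^k$. Since $(1+\ln x)^k\le e\,k!\,x$ for $x\ge1$, this is at most $mn$ times a computable function of $k,\sigma,\delta$.

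The failure probabilities sum to less than $\delta$. Each set has a number $T(k)$ of tests bounded in terms of $k$, so each starting set generates at most $(k+1)(T(k)M)^k$ sets. Concept evaluation takes polynomial time, as does a sweep, which solves a triangular rational system. This gives the stated bounds with a computable $f$.

Finally, let $\mathcal C=L(O)$ with $\neg\notin O$. The target is increasing in all concept facts. It is increasing in all role facts if $\forall\notin O$, and decreasing in them otherwise. The last part of Lemma C.4 then applies. As $K$ and $B$ do not depend on $\epsilon$, both $1/\tau$ and $f$ are at most $(2/\epsilon)^{g(k,\sigma,\delta)}$ for a computable $g$. □

**Proof of Corollary 4.5.** Besides the cost of evaluation, the proof uses three properties of $\mathcal C$. It is closed under renaming symbols, its members of size at most $k$ can be listed up to renaming, and they are flat on each frame. With out-degree at most $d\ge1$, an $\mathcal{ALC}$ concept of size $k$ reads at most $kd^k$ facts, so we may take $w=2kd^k$. An existential formula with $k$ atoms becomes a DNF of width at most $k$ when its quantifiers are expanded over the domain. □

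## C AUXILIARY LEMMAS

Throughout, $0<\alpha\le1/3$, and numerical parameters are rational.

### C.1 DEPENDENCE ON A RATE

**Lemma C.1.** *Let $F$ be $w$-flat and $K=w^3\alpha^{-w-1}$. Take an $\alpha$-balanced distribution, and reset the marginals of a fixed set of variables to $p\in[\alpha,1-\alpha]$. Then $h(p)=\mathbb EF$ satisfies $|h^{(j)}(p)|\le j!K^j$ for all $j\ge0$.*

*Moreover, $F$ has a decision tree whose number $Q$ of queries satisfies $\Pr[Q>u]\le2e^{-u/(2K)}$ under every $\alpha$-balanced distribution.*

*Proof.* Discard contradictory terms and evaluate the DNFs in turn. While the current DNF has no satisfied term but has a term that is not yet falsified, query all unread variables of the first such term.

A round makes at most $w$ queries. Whatever the history, it satisfies its term with probability at least $\alpha^w$. The number of rounds for one DNF is thus dominated by a geometric variable $Z\ge1$ with success probability $\alpha^w$, and

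$$\mathbb EZ^j\le\mathbb E[Z(Z+1)\cdots(Z+j-1)]=j!\,\alpha^{-wj}.$$

Since $Q$ is at most $w^2$ times the largest number of rounds, for $j\ge1$ we have

$$\mathbb EQ^j\le w\cdot w^{2j}\,j!\,\alpha^{-wj}\le j!\,(\alpha K)^j.$$

This implies $\mathbb Ee^{Q/(2K)}\le2$, and hence the tail bound.

The probability $\pi(p)$ of a leaf at depth $d$ is a product of $d$ factors, each constant or equal to $p$ or $1-p$. Therefore $|\pi^{(j)}(p)|\le(d/\alpha)^j\pi(p)$. Summing over leaves gives $|h^{(j)}(p)|\le\alpha^{-j}\mathbb EQ^j\le j!K^j$. □

**Lemma C.2.** *For $K\ge1$ and $\mu\in(0,1]$ there is a computable integer $B$ with the following property. Let $h$ satisfy $|h^{(j)}|\le j!K^j$ for all $j\ge0$ on a closed interval $I\subseteq[0,1]$. If $\max_I|h|\ge v$ with $0<v\le1/2$, then $\{p\in I:|h(p)|\le v^B\}$ has measure less than $\mu$.*

*Proof.* Divide $I$ into $N=\lceil4K\rceil$ closed pieces of equal length $\ell$. Suppose $|h|\le\tau$ on a closed subset of measure at least $\mu\ell$ of one piece. For any $j\ge1$, greedily choose $j$ points of this subset with consecutive gaps at least $\mu\ell/j$.

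Let $p$ lie in that piece or an adjacent one. Lagrange interpolation at the chosen points gives

$$|h(p)|\le\tau\sum_{i=1}^j\frac{(2j/\mu)^{j-1}}{(i-1)!\,(j-i)!}+(2\ell K)^j\le\tau\,(4e/\mu)^j+2^{-j}.$$

Choose an integer $b$ with $2^b\ge8e/\mu$. For an integer $i\ge1$, take $j=i+1$. A bound $\tau=2^{-2bi}$ on the subset then yields $|h|\le2^{-i}$ on the piece and its neighbors.

A subset of $I$ of measure at least $\mu$ meets some piece in measure at least $\mu\ell$. Iterating the preceding step $N$ times, a bound $2^{-(2b)^Ni}$ on such a closed subset implies $|h|\le2^{-i}$ on all of $I$. Take $i=\lfloor\log_2(1/v)\rfloor+1\le2\log_2(1/v)$. Since $2^{-i}<v$, the value $B=2(2b)^N$ suffices. □

### C.2 STRUCTURE OF FLAT FUNCTIONS

The next lemma approximates a flat function by a function of few variables. The error can be made arbitrarily small in relation to the number of variables retained.

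**Lemma C.3.** *Given $w,\alpha$, and a computable function $\zeta:\mathbb N\to\mathbb Q_{>0}$, one can compute $N^*$ with the following property. For every $w$-flat $F$ there are $N\le N^*$ and a function $G$ of at most $N$ variables such that $\Pr[F\ne G]\le\zeta(N)$ under every $\alpha$-balanced distribution. If $F$ is Boolean, so is $G$.*

*Proof.* Write $F=H(F_1,\dots,F_w)$ with DNFs $F_i$, and regard terms as consistent sets of literals. We maintain families $\mathcal T_i$ with two properties: every term of $F_i$ contains a member of $\mathcal T_i$, and every member is contained in a term of $F_i$. Initially $\mathcal T_i=\{\emptyset\}$, or $\mathcal T_i=\emptyset$ if $F_i$ has no terms.

At each stage, let $u=\sum_i|\mathcal T_i|$ and $N=wu$. Let $r\ge1$ be least with $u(1-\alpha^w)^r\le\zeta(N)$. Call $T\in\mathcal T_i$ *saturated* if it is a term of $F_i$, or if $r$ terms of $F_i$ contain $T$ and their remainders use pairwise disjoint sets of variables.

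Suppose all members are saturated. Each $F_i$ implies $\bigvee\mathcal T_i$. For $T\in\mathcal T_i$, the probability that $T$ holds and $F_i$ fails is at most $(1-\alpha^w)^r$. Thus $G=H(\bigvee\mathcal T_1,\dots,\bigvee\mathcal T_w)$ has the required error, and we stop.

Otherwise take an unsaturated $T\in\mathcal T_i$. All terms containing $T$ have nonempty remainders, and a maximal family of variable-disjoint remainders has fewer than $r$ members. Its at most $rw$ variables meet every remainder. Replace $T$ by its extensions by one literal on these variables, keeping only those contained in a term of $F_i$. Both properties are preserved.

Let $(u_0,\dots,u_w)$ count the members of all families by length. A step lowers some $u_j$ with $j<w$ by one and raises $u_{j+1}$ by at most $2rw$. The vector decreases lexicographically, so no sequence of such steps is infinite. There are finitely many initial vectors, and each vector has a finite, computable set of possible successors. By König's lemma, the forest of all sequences is finite. Exploring it computes $N^*$. □

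A Boolean function is *unate* if it is increasing or decreasing in each variable.

**Lemma C.4.** *Given $w,k,\alpha$, and $\epsilon\in(0,1]$, one can compute $\beta\in(0,1]$ with the following property. Let $F$ be $w$-flat and $\{0,1\}$-valued, with its variables divided into at most $k$ blocks. Then at least one of the following holds.*

*(a) There is a constant $b$ such that $\Pr[F\ne b]\le\epsilon$ under every $\alpha$-balanced distribution.*

*(b) There are a block $X$ and a product distribution $q$, with a common marginal $1/2$ or $1/3$ on each block, such that $\operatorname{Var}_q(\mathbb E_q[F\mid x_X])\ge\beta$.*

*For unate $F$, one can take $\beta=(\epsilon/2)^{c}$, with $c$ computable from $w$ and $\alpha$.*

*Proof.* Apply Lemma C.3 with $\zeta(N)=\min\{\epsilon,\,18^{-2N}/(4k^2)\}$. If $G$ is constant, (a) holds.

Otherwise, the means of $G$ at densities $1/2$ and $1/3$ lie strictly between $0$ and $1$, and are multiples of $2^{-N}$ and $3^{-N}$ respectively. They are therefore distinct and differ by at least $6^{-N}$. Change the densities one block at a time. For some block $X$ and intermediate distribution $q$, the mean changes by at least $6^{-N}/k$.

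Hence $\mathbb E_q[G\mid x_X]$ takes two values at least this far apart, each with probability at least $3^{-N}$. Its standard deviation is at least $18^{-N}/k$. Conditional expectation is an $L^2$-contraction, so replacing $G$ by $F$ changes the standard deviation by at most $\sqrt{\zeta(N)}\le18^{-N}/(2k)$. This proves (b) with $\beta=18^{-2N^*}/(4k^2)$.

Now let $F$ be unate, and suppose (a) fails. Let $V$ be its variance and $b$ its majority value under the uniform distribution, so that $\Pr[F\ne b]\le2V$ there. Use the tree of Lemma C.1. A leaf of depth at most $u$ has, under any distribution, at most $2^u$ times its uniform probability. Every $\alpha$-balanced distribution thus satisfies

$$\Pr[F\ne b]\le2^{u+1}V+2e^{-u/(2K)}.$$

Taking $u=\lceil2K\ln(4/\epsilon)\rceil$ gives $V\ge\epsilon2^{-u-2}$.

Let $\mathrm{Inf}_i$ be the uniform probability that flipping variable $i$ changes $F$. The Poincaré inequality states that $\sum_i\mathrm{Inf}_i\ge4V$ [O'Donnell, 2014]. A variable whose flip changes $F$ must be queried. For $u'=\lceil2K\ln(2K/V)\rceil$, the variables absent from the first $u'$ levels of the tree therefore have total influence at most

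$$\mathbb E\max\{Q-u',0\}\le4Ke^{-u'/(2K)}\le2V.$$

Those levels contain fewer than $2^{u'}$ variables, so some $\mathrm{Inf}_i\ge2V2^{-u'}$. Unateness gives $\operatorname{Var}(\mathbb E[F\mid x_i])=\mathrm{Inf}_i^2/4$, and conditioning on the whole block of $i$ cannot decrease this variance. Thus (b) holds with variance at least $V^24^{-u'}$. This is at least $(\epsilon/2)^c$ for some $c$ computable from $K$. □

### C.3 STABILITY OF THE SWEEP

**Lemma C.5.** *(i) The sweep (2) is linear in $y$ and satisfies $\sum_jc_j^2\le\|y\|^2$. Every partial sum $\sum_{i<j}c_i\phi_i$ has norm at most $2\|y\|$.*

*(ii) Consider two systems $y,\phi_1,\dots,\phi_s$ of vectors of norm at most $1$. If their corresponding inner products $\langle y,\phi_j\rangle$ and $\langle\phi_i,\phi_j\rangle$ differ by at most $\gamma$, their sweeps differ by at most $4s\gamma$ in Euclidean norm.*

*Proof.* (i) Linearity follows by induction. The residuals $r_j=y-\sum_{i\le j}c_i\phi_i$ satisfy

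$$\|r_j\|^2=\|r_{j-1}\|^2-c_j^2(2-\|\phi_j\|^2)\le\|r_{j-1}\|^2-c_j^2.$$

Summing gives the first bound, and $\|r_j\|\le\|y\|$ gives the second.

(ii) Let $\Gamma$ be the Gram matrix of the features, $T$ its strictly lower triangular part, and $b_j=\langle y,\phi_j\rangle$. Then $(\mathrm{Id}+T)c=b$. For every vector $z$,

$$z^{\mathsf T}(\mathrm{Id}+T)z=\tfrac12z^{\mathsf T}\Gamma z+\sum_j\big(1-\tfrac12\Gamma_{jj}\big)z_j^2\ge\tfrac12\|z\|^2,$$

so $\|(\mathrm{Id}+T)^{-1}\|\le2$. The same holds for the second system, which we mark with primes. Finally,

$$(\mathrm{Id}+T')(c'-c)=(b'-b)-(T'-T)c.$$

The right-hand side has norm at most $\sqrt s\,\gamma+s\gamma\le2s\gamma$, which proves the claim. □
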